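# How Far Edge Density Can Reduce the Number of Key Nodes in Unweighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simulations of minimum-cost key node selection indicate that denser networks are cheaper to control. In this paper, we determine how far this effect can go. We consider unweighted networks without self-loops, with $N$ nodes and mean degree at most $k$, driven to the origin in a fixed time by $M$ key nodes. The average control cost per node is required to be at most $k^\beta$, for a fixed $\beta\ge3$. As $k\to\infty$, the largest possible ratio $N/M$ is $\Theta(\sqrt k)$ over directed networks and $\Theta((k\log k)^{1/3})$ over undirected networks. Both limits come from a lower bound on the cost in terms of the nuclear norm of the system matrix, which requires neither stability nor diagonalizability. The directed limit is attained by explicit bipartite tournaments, with key nodes whose cost is within a constant factor of the convex relaxation. The undirected limit is attained by layered products of strongly regular graphs.

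**Index Terms**—Complex networks, control cost, convex relaxation, graph energy, key node selection.

## I. Introduction

A network is controllable in practice only if a moderate number of controllers can steer it with moderate energy. Ding, Wen, Li, and Chen [1] study the choice of $M$ key nodes that minimize the average energy needed to reach the origin in a given time. They solve a convex relaxation, round it using degree information, and improve the result by local swaps. Following the numerical transition reported in [2], they work with $M/N$ around $0.2$ or above. They also observe that the cost falls as the mean degree grows. This raises a question about every selection algorithm: how small can $M/N$ become at a given mean degree before the cost explodes?

The scaling of control energy has been studied in [3] and [4]. Lower bounds exponential in $N/M$ are proved by Pasqualetti, Zampieri, and Bullo [5] and by Olshevsky [6], whose results are the closest to ours. They concern discrete-time diagonalizable systems with clustered eigenvalues, and they deteriorate with the condition number of the eigenvector matrix. They therefore give no uniform statement about directed networks, which can behave very differently from undirected ones [7]. Lindmark and Altafini [8] find that eigenvalues near the imaginary axis make control cheaper. Trélat and Zuazua [9] compare actuators of bounded rank with a semidefinite relaxation as the horizon varies. To our knowledge, the best possible dependence on the mean degree has not been determined for either directed or undirected networks.

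We determine both up to constant factors, for a fixed horizon $T$ and unweighted networks without self-loops. Write $L=N/M$. The contributions are as follows.

1) For every real system matrix with mean singular value $\kappa$, the cost is at least exponential in $L$ once $L\ge\max\{2,30T\kappa\}$. An unweighted network has $\kappa\le\sqrt k$. Beyond this point, the convex relaxation of [1] has an exponential gap on every such network.

2) We construct directed networks and key nodes with $L=\Theta(\sqrt k)$ and cost per node $O(L)$. These networks need only $\Theta(\sqrt N)$ key nodes, which is the smallest possible order for a cost polynomial in $N$.

3) For undirected networks, a cost per node polynomial in $k$ forces $L=O((k\log k)^{1/3})$. We attain this order, including the logarithm, with cost per node at most $k^3$. The attaining networks have size superpolynomial in $k$.

Section II collects known tools, and Section III states the problem. Section IV proves the general lower bound. Sections V and VI treat directed and undirected networks, respectively. Section VII gives the conclusion.

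## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The nuclear norm $\|\cdot\|_*$ is the sum of the singular values.

### A. Compressions and Exponential Sums

The first lemma follows from eigenvalue interlacing and the arithmetic–geometric mean inequality.

**Lemma 1:** Let $W\succ0$, let $Y$ have $n$ orthonormal columns, and put $W_Y=Y^\top WY$. Then
$$\operatorname{tr}W^{-1}\ge\operatorname{tr}W_Y^{-1}\ge n(\det W_Y)^{-1/n}\ge n^2/\operatorname{tr}W_Y .$$

**Lemma 2 [10]:** If the real numbers $\omega_i$ are pairwise at distance at least $\gamma>0$, then for all complex $c_i$,
$$\int_0^T\Big|\sum_i c_ie^{\mathrm i\omega_it}\Big|^2dt\ge\Big(T-\frac{2\pi}{\gamma}\Big)\sum_i|c_i|^2 .$$

### B. Sampling a Subspace

**Lemma 3 [11]:** Let $U\subseteq\mathbb R^n$ be a subspace with $1\le\dim U\le\varepsilon n$, where $\varepsilon\le1/5$. There is a set $R$ of at most $5\varepsilon n$ coordinates such that $\|u\|\le2\varepsilon^{-1/2}\|u|_R\|$ for all $u\in U$.

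Indeed, for $\dim U<r\le n$, [11, Th. 3.5] gives at most $r$ coordinates with the factor $(1+\sqrt{n/r})/(1-\sqrt{\dim U/r})$. Take $r=\lceil4\varepsilon n\rceil$.

### C. Taylor Graphs

**Lemma 4 [12], [13]:** For every odd prime $p$, there is a simple undirected graph on $p^3$ nodes that is regular of degree $d=(p+1)(p^2-1)/2$ and has the eigenvalues
$$d,\qquad\theta=\frac{p^2-1}{2},\qquad-a=-\frac{p+1}{2},$$
with multiplicities $1$, $p^2-p$, and $(p-1)(p^2+1)$, respectively.

This graph is the complement of Taylor's strongly regular graph. Almost all of its eigenvalues are negative, a feature that Nikiforov [13] exploits in extremal eigenvalue problems.

## III. Problem Formulation

Consider $\dot x=Ax+Bu$ with $A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times M}$. The least input energy that drives $x_0$ to the origin at time $T$ is $x_0^\top W^{-1}x_0$, where
$$W=\int_0^Te^{-At}BB^\top e^{-A^\top t}\,dt .$$
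As in [1], averaging over initial states with zero mean and identity covariance gives the cost
$$\mathcal E(B)=\operatorname{tr}W^{-1}.$$
The cost is infinite if $W$ is singular, so we may assume $W\succ0$ when proving lower bounds.

For a set of $M$ *key nodes*, the columns of $B$ are the corresponding coordinate vectors. The convex relaxation replaces $BB^\top$ by $\operatorname{diag}(b)$, with $0\le b_i\le1$ and $\sum_ib_i=M$. Denote its optimal value by $\mathcal E_{\rm rel}$.

A *network* is a matrix $A\ne0$ with entries in $\{0,1\}$ and zero diagonal. It is undirected if $A=A^\top$. Its mean degree is $\|A\|_F^2/N$. Throughout,
$$L=N/M,\qquad\kappa=\|A\|_*/N .$$
For undirected networks, $\|A\|_*$ is known as the graph energy. Splitting a network of mean degree at most $k$ into its rows gives a form of McClelland's bound [14]:
$$\kappa\le\frac1N\sum_i\sqrt{k_i^{\rm in}}\le\sqrt k, \tag{1}$$
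where $k_i^{\rm in}$ is the in-degree of node $i$.

Fix $T>0$ and $\beta\ge3$. Let $L_{\rm dir}(k)$ be the supremum of $N/M$ over all networks of mean degree at most $k$ and all key node sets with $\mathcal E(B)\le Nk^\beta$. Define $L_{\rm und}(k)$ in the same way for undirected networks. Our aim is to find the order of these two quantities. Constants in asymptotic notation may depend on $T$ and $\beta$.

## IV. A Lower Bound From the Nuclear Norm

A direct Taylor expansion of $e^{-At}$ shows that the cost is large when $L\gg T\|A\|$. This is too weak, since $\|A\|$ is at least the mean degree. We estimate volumes instead, whose growth is governed by $\|A\|_*$.

**Lemma 5:** Let $X\in\mathbb C^{N\times N}$ and $V(t)=\int_0^te^{X\tau}e^{X^*\tau}d\tau$. The product of any $n$ eigenvalues of $V(T)$ is at most $T^ne^{2T\|X\|_*}$.

*Proof:* The matrix $V(t)$ is Hermitian and analytic in real $t$. By Rellich's theorem [15], it has analytic eigenvalues $w_i(t)$ and analytic orthonormal eigenvectors $v_i(t)$. From $V'=I+XV+VX^*$, we obtain
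$$w_i'=1+2\eta_iw_i,\qquad\eta_i=\operatorname{Re}(v_i^*Xv_i),\qquad w_i(0)=0 .$$
Hence
$$w_i(T)=\int_0^T\exp\Big(2\int_\tau^T\eta_i\,dt\Big)d\tau\le T\exp\Big(2\int_0^T|\eta_i|\,dt\Big).$$
Multiply these inequalities and use $\sum_i|v_i^*Xv_i|\le\|X\|_*$. ∎

**Theorem 1:** Let $A\neq0$ be any real matrix, and let $B$ have $M$ columns and $\|B\|\le1$. If $L\ge\max\{2,15T\kappa\}$, then
$$\mathcal E(B)\ge\frac{N}{4T}\Big(\frac{L}{15T\kappa}\Big)^{L-1}.$$

*Proof:* Let $q$ be an integer nearest to $L/2$, and put $n=N-qM$. Since $L\ge2$,
$$2q\ge L-1,\qquad n\ge\frac N4,\qquad qn\ge\frac{M(L^2-1)}4\ge\frac{3NL}{16}. \tag{2}$$
Choose a real matrix $Y$ with $n$ orthonormal columns, all orthogonal to the columns of $B,AB,\dots,A^{q-1}B$. For $z\in\mathbb C$, define
$$G(z,t)=Y^\top e^{-zAt}B,\qquad\Delta(z)=\det\int_0^TG(z,t)G(z,t)^\top dt .$$
The function $\Delta$ is entire, and $\Delta(1)=\det W_Y$. Every entry of $G$ is divisible by $z^q$. Thus $\Delta$ vanishes to order at least $2qn$ at the origin.

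Regard the rows $g_1,\dots,g_n$ of $G(z,\cdot)$ as elements of $L^2([0,T];\mathbb C^M)$. Then $\Delta(z)$ is the inner product of $g_1\wedge\dots\wedge g_n$ with its complex conjugate. The Cauchy–Schwarz inequality and $BB^\top\preceq I$ give
$$|\Delta(z)|\le\det\int_0^TGG^*dt\le\det\big(Y^\top V(T)Y\big)\le T^ne^{2T|z|\|A\|_*}.$$
Here $V$ is formed with $X=-zA$, and the last step uses interlacing and Lemma 5.

Put $\rho=qn/(T\|A\|_*)$. By (2) and $16e/3<15$, we have $\rho/e\ge L/(15T\kappa)\ge1$. The maximum principle for $\Delta(z)/z^{2qn}$ on $|z|\le\rho$ yields
$$\Delta(1)\le\rho^{-2qn}T^ne^{2T\rho\|A\|_*}=T^n(e/\rho)^{2qn}.$$
Lemma 1 now gives $\mathcal E(B)\ge(n/T)(\rho/e)^{2q}$, and (2) finishes the proof. ∎

**Corollary 1:** On any network of mean degree at most $k$, every key node set with $L\ge\max\{2,30T\sqrt k\}$ satisfies
$$\mathcal E(B)\ge\frac{N2^{L}}{8T},\qquad\frac{\mathcal E(B)}{\mathcal E_{\rm rel}}\ge\frac{2^L}{4L^3}.$$

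*Proof:* The first inequality follows from Theorem 1 and (1). If all nodes are controlled, we may follow the path $x(t)=(1-t/T)x_0$. Summing its energy over an orthonormal basis gives
$$\mathcal E(I)\le N/T+\operatorname{tr}A+T\|A\|_F^2/3 .$$
The feasible point $b_i=1/L$ therefore shows that $\mathcal E_{\rm rel}\le(NL/T)(1+T^2k/3)\le NL^3/(2T)$. ∎

**Remark 1:** Corollary 1 applies to the optimal key node set, so no improvement of the rounding or swapping steps of [1] can close this gap. Theorem 1 also allows each controller to be connected with many nodes, provided that $\|B\|\le1$.

## V. Directed Networks That Attain the Bound

In this section, we orient a complete bipartite graph so that all but two modes are pure oscillations. The key nodes split the modes into classes of size $L$. We arrange that the frequencies within each class are far enough apart to be distinguished in time $T$.

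**Theorem 2:** Let $s$ be the least positive integer with $2^s\ge4\pi/T$, and let $r\ge\max\{4,s+1\}$. There is an explicit network with $N=2\cdot4^r$ nodes and mean degree $k=N/4$, and an explicit key node set, such that
$$L=2^{r-s}\ge\frac{\min\{T,12\}}{18}\sqrt k,\qquad\mathcal E(B)\le\Big(\frac4T+8\Big)NL .$$
Moreover, $\mathcal E(B)\le(5+9T)\,\mathcal E_{\rm rel}$.

### A. Construction

Put $m=4^r$. For $i\ge2$, define $g_i:\mathbb F_2^i\to\{\pm1\}$ by
$$g_i(x)=\begin{cases}(-1)^{x_1x_2+x_3x_4+\dots+x_{i-1}x_i},&i\text{ even},\\(-1)^{x_1x_2x_3+x_4x_5+\dots+x_{i-1}x_i},&i\text{ odd}.\end{cases}$$
For even $i$, these are the standard bent functions [16].

Define $f$ on $\mathbb F_2^{2r}$ as follows. If the last nonzero coordinate of $x$ is $x_{i+1}$ with $i\ge2$, set $f(x)=g_i(x_1,\dots,x_i)$. At the four remaining points, set $f(x)=1$. Let $\chi_\xi(x)=(-1)^{\xi\cdot x}$, and let $F(\xi)=\sum_xf(x)\chi_\xi(x)$ be the Walsh transform of $f$.

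**Lemma 6:** We have $|F(0)|\le4\sqrt m$. If $\xi$ and $\xi'$ first differ in coordinate $2j$, with $j\ge2$, then $|F(\xi)-F(\xi')|\ge2^j$.

*Proof:* See Appendix A. ∎

Take two copies of $\mathbb F_2^{2r}$ as the node set. With $H_{xx'}=f(x+x')$ and $J$ the all-ones matrix, define
$$A=\frac12\begin{pmatrix}0&J+H\\J-H&0\end{pmatrix}.$$
Each pair of nodes from different copies is joined in exactly one direction, so $k=m/2$.

Let $\mathcal I=\{2j:s<j\le r\}$. In both copies, choose as key nodes the points of
$$\mathcal X=\{x:x_i=0\text{ for all }i\in\mathcal I\}.$$
Then $L=2^{r-s}=\sqrt{2k}/2^s$. The stated bound on $L$ follows from $2^s\le\max\{2,8\pi/T\}$.

### B. Proof of Theorem 2

Expand $y\in\mathbb R^N$ as $y=m^{-1/2}\sum_\xi y_\xi\otimes\chi_\xi$ with $y_\xi\in\mathbb R^2$, so that $\|y\|^2=\sum_\xi\|y_\xi\|^2$. The matrix $A^\top$ acts on $y_\xi$ as
$$Q_\xi=\frac12\begin{pmatrix}0&m\delta_{\xi0}-F(\xi)\\m\delta_{\xi0}+F(\xi)&0\end{pmatrix}.$$
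Put two indices $\xi$ in the same class if they agree outside $\mathcal I$. Characters in one class coincide on $\mathcal X$, and characters in different classes are orthogonal on $\mathcal X$. Therefore
$$y^\top Wy=\frac1L\sum_{\text{classes }\mathcal C}\int_0^T\Big\|\sum_{\xi\in\mathcal C}e^{-Q_\xi t}y_\xi\Big\|^2dt. \tag{3}$$

Identify $\mathbb R^2$ with $\mathbb C$. For $\xi\ne0$, the map $Q_\xi$ is multiplication by $\mathrm iF(\xi)/2$. By Lemma 6, the frequencies in a class are separated by at least $2^s\ge4\pi/T$. Lemma 2 gives
$$\int_0^T\Big\|\sum_{\xi\in\mathcal C\setminus\{0\}}e^{-Q_\xi t}y_\xi\Big\|^2dt\ge\frac T2\sum_{\xi\in\mathcal C\setminus\{0\}}\|y_\xi\|^2. \tag{4}$$

It remains to include the term $w(t)=e^{-Q_0t}y_0$ in the class of $0$. We have $Q_0^2=\nu^2I$ with $\nu=\frac12\sqrt{m^2-F(0)^2}\in[m/3,m/2]$. Since $\sqrt m\ge16$ and $L\le T\sqrt m/(4\pi)$, it follows that $\nu T\ge64L$.

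Write $w(t)=c_1e^{-\nu t}+c_2e^{-\nu(T-t)}$ with $c_1,c_2\in\mathbb R^2$, and put $\sigma^2=\|c_1\|^2+\|c_2\|^2$. Then $\|y_0\|^2\le2\sigma^2$. With function norms taken on $[0,T]$,
$$\|w\|_2^2\ge\frac{\sigma^2}{\nu}\Big(\frac{1-e^{-2\nu T}}2-\nu Te^{-\nu T}\Big)\ge\frac{\sigma^2}{4\nu}\ge\frac{\|y_0\|^2}{4m},$$
$$\|w\|_1\le\sqrt2\,\sigma/\nu\le\sqrt{8/\nu}\,\|w\|_2 .$$
Let $g(t)$ be the sum of the other terms in this class. By (4) and the Cauchy–Schwarz inequality, $\|g\|_\infty\le\sqrt{2L/T}\,\|g\|_2$. Hence
$$|\langle g,w\rangle|\le4\sqrt{L/(\nu T)}\,\|g\|_2\|w\|_2\le\tfrac12\|g\|_2\|w\|_2 ,$$
and so $\|g+w\|_2^2\ge\frac12(\|g\|_2^2+\|w\|_2^2)$. Substitution into (3) yields
$$y^\top Wy\ge\frac1L\Big(\frac T4\sum_{\xi\ne0}\|y_\xi\|^2+\frac{\|y_0\|^2}{8m}\Big).$$
Thus $\mathcal E(B)\le L\big(4(N-2)/T+16m\big)\le(4/T+8)NL$.

Finally, let the columns of $Y$ be an orthonormal basis of the subspace $y_0=0$, which has dimension $N-2$. The matrix $e^{-A^\top t}Y$ has orthonormal columns, so its rows have norm at most one. The Gramian of any feasible $b$ therefore has $\operatorname{tr}W_Y\le MT$. By Lemma 1, $\mathcal E_{\rm rel}\ge(N-2)^2/(MT)$. Since $N\ge512$, the last assertion follows. ∎

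**Remark 2:** These networks have $M=\Theta(\sqrt N)$. Every network has mean degree below $N$, so Corollary 1 shows that $M\le\sqrt N/(30T)$ always entails a cost $e^{\Omega(\sqrt N)}$ for large $N$. Disjoint copies of the construction give arbitrarily large networks with the same $k$, the same $L$, and the same cost per node.

## VI. The Threshold for Undirected Networks

### A. A Stronger Lower Bound

In a network without self-loops, the eigenvalues sum to zero. If they are real, a large nuclear norm therefore requires a large sum of positive eigenvalues. The next lemma shows that this is expensive. It is a continuous-time version of the clustering argument in [5] and [6].

**Lemma 7:** Let $A$ be symmetric, let $\|B\|\le1$, and let $q\ge0$ be an integer. If an interval $[x,2x]$ with $x>0$ contains at least $(q+1)M$ eigenvalues of $A$, then $\mathcal E(B)\ge4^qM/T$.

*Proof:* In the span of the corresponding eigenvectors, the vectors $y$ with $B^\top A^iy=0$ for all $i<q$ form a subspace of dimension at least $M$. For a unit vector in this subspace, expansion about $3x/2$ gives
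$$\|B^\top e^{-At}y\|\le e^{-3xt/2}\sum_{i\ge q}\frac{(xt/2)^i}{i!}\le2^{-q}e^{-xt/2}.$$
Thus $y^\top Wy\le4^{-q}T$, and Lemma 1 applies. ∎

**Theorem 3:** Let $A\ne0$ be symmetric, with $\operatorname{tr}A\ge0$ and $\|A\|_F^2\le kN$. Let $B$ have $M$ columns and $\|B\|\le1$. If $L\ge\max\{2,31(T^2k)^{1/3}\}$, then
$$\log_2\frac{16T\,\mathcal E(B)}{M}\ge\min\Big\{L,\ \frac{L^3}{14400\,T^2k}\Big\}.$$

*Proof:* If $L\ge30T\kappa$, Theorem 1 gives $\mathcal E(B)\ge N2^L/(8T)$, which suffices. Suppose that $L<30T\kappa$.

Let $q\ge0$ be the least integer with $4^qM/T>\mathcal E(B)$. By Lemma 7, each interval $[x,2x]$ with $x>0$ contains fewer than $(q+1)M$ eigenvalues. Splitting $(0,x]$ dyadically shows that its eigenvalues sum to at most $2(q+1)Mx$. The eigenvalues above $x$ sum to at most $kN/x$. Optimizing over $x$ and using $\operatorname{tr}A\ge0$, we obtain
$$\|A\|_*\le2\sum_{\lambda_i>0}\lambda_i\le4\sqrt{2(q+1)MkN}.$$
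That is, $\kappa^2\le32(q+1)k/L$. Together with $L<30T\kappa$, this gives
$$q+1>\frac{L^3}{28800\,T^2k}\ge1 .$$
In particular $q\ge1$, and the minimality of $q$ yields $\mathcal E(B)\ge4^{q-1}M/T=4^{q+1}M/(16T)$. ∎

### B. A Matching Construction

**Theorem 4:** Fix $T>0$. For every sufficiently large prime $p$, there is an undirected network with mean degree $k=\Theta(p^3\sqrt{\log p})$, and a key node set, such that
$$L=\Omega\big((k\log k)^{1/3}\big),\qquad\mathcal E(B)\le Nk^3 .$$

The network is a long chain of layers with three kinds of modes.

- Most modes are strongly stable and are controlled from one end of the chain. Their decay pays for a cost exponential in the chain length, as in the Lebeau–Robbiano method for the heat equation [17].
- Most of the other modes are controlled along short stretches of $\Theta(\log k)$ layers. This produces the logarithm in the theorem.
- The few remaining modes are controlled in every layer.

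We first need an estimate for chains.

**Lemma 8:** There is an absolute constant $C\ge2$ with the following property. Let $\ell\ge6$ divide $h$, and let $D$ select the coordinates of $\mathbb R^h$ congruent to $1,\dots,6$ modulo $\ell$. Let $K$ be symmetric with $\|K\|\le9$. Suppose that, for some $s\in\{1,2,3\}$, we have $|K_{zz'}|=1$ when $|z-z'|=s$, and $K_{zz'}=0$ when $|z-z'|>s$. If $\|K'-K\|\le C^{-\ell}$, then for all $y\in\mathbb R^h$,
$$\|y\|^2\le C^\ell\int_0^\ell\|De^{-K't}y\|^2dt .$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 4:* Let $\Gamma$ be the adjacency matrix in Lemma 4, with eigenvalues $d,\theta,-a$. Set
$$j=\Big\lfloor\sqrt{\frac{\ln p}{2\ln C}}\Big\rfloor,\qquad\ell=j^2,\qquad n=p^{9j}.$$
Let $h$ be the largest multiple of $\ell$ not exceeding $ajT/(12\ln C)$. For large $p$,
$$C^\ell\le\sqrt p,\qquad C^h\le e^{ajT/12},\qquad\frac h{aj}\le\frac T3,\qquad h=\Theta(jp). \tag{5}$$

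*1) The network.* For $s=1,2,3$, let $K_s$ be the $h\times h$ matrix with ones where $|z-z'|\in\{0,s\}$ and zeros elsewhere. Then $\|K_s\|\le3$. The sum $K=K_1+K_2+K_3$ is a Toeplitz matrix with symbol
$$3+2\cos\phi+2\cos2\phi+2\cos3\phi=1-x(1-x)(x+2),\qquad x=2\cos\phi .$$
The subtracted term is positive only for $0<x<1$, where it is at most $3/4$. Hence $\frac14I\preceq K\preceq9I$.

Identify $\mathbb R^n$ with $(\mathbb R^{p^3})^{\otimes3j}$, and let $\Gamma_i$ act as $\Gamma$ on the $i$th factor. Let $s(i)\in\{1,2,3\}$ be congruent to $i$ modulo $3$. Define
$$A=\sum_{i=1}^{3j}K_{s(i)}\otimes\Gamma_i .$$
The summands have disjoint supports and zero diagonals. Thus $A$ is an undirected network with $h$ layers of $n$ nodes each. Its degrees lie between $6jd$ and $9jd$. Consequently $\|A\|\le9jd$, $k\ge p^3$, and $k=\Theta(jp^3)$.

*2) The key nodes.* We decompose $\mathbb R^n$ using the joint eigenspaces of the $\Gamma_i$.

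- On $U_0$, every $\Gamma_i$ equals $-a$.
- On $U_{1,i}$, the matrix $\Gamma_i$ equals $\theta$ and all the others equal $-a$. Put $U_1=\bigoplus_iU_{1,i}$.
- $U_2$ is the orthogonal complement of $U_0\oplus U_1$.

At most a fraction $1/p$ of the eigenvalues of $\Gamma$ are positive. With $\varepsilon=3j/p$, it follows that
$$\frac{\dim(U_1\oplus U_2)}n\le\varepsilon,\qquad\frac{\dim U_2}n\le\binom{3j}2\frac1{p^2}+\frac{3j}{p^3}\le\varepsilon^2 .$$
Since $2/\varepsilon\le p$, Lemma 3 gives sets $R_1,R_2$ with $|R_1|\le5\varepsilon n$ and $|R_2|\le5\varepsilon^2n$ such that
$$\|u\|\le p\|u|_{R_1}\|\ \text{ on }U_1\oplus U_2,\qquad\|u\|\le p\|u|_{R_2}\|\ \text{ on }U_2. \tag{6}$$

Call a layer *marked* if its index is congruent to one of $1,\dots,6$ modulo $\ell$. The key nodes are all nodes of the first six layers, the set $R_1$ in each marked layer, and the set $R_2$ in every layer. Then
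$$\frac1L\le\frac6h+\frac{30\varepsilon}{\ell}+5\varepsilon^2=O\Big(\frac1{jp}\Big).$$
As $k\log k=\Theta(j^3p^3)$, this is the required bound on $L$.

To bound the cost, fix $y\in\mathbb R^N$ and write
$$y(t)=e^{-At}y=y_0(t)+y_1(t)+y_2(t),\qquad y_i(t)\in\mathbb R^h\otimes U_i .$$
These three subspaces are orthogonal and invariant under $A$. Put $\omega^2=y^\top Wy=\int_0^T\|B^\top y(t)\|^2dt$. We bound the three components by $\omega$ in turn. Lemma 8 is applied to each coordinate in an orthonormal basis of $U_0$ or $U_{1,i}$.

*3) The component $y_0$.* On $\mathbb R^h\otimes U_0$, the matrix $A$ acts as $-ajK\otimes I$. Each layer of $y_0(t)$ is an orthogonal projection of the same layer of $y(t)$, and the first six layers consist of key nodes. Apply Lemma 8 to $-K$, with $h$ in place of $\ell$, on the time interval $[2T/3,\,2T/3+h/(aj)]$. This gives
$$\|y_0(2T/3)\|^2\le ajC^h\omega^2 .$$
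By $K\succeq\frac14I$ and (5), for large $p$ and $0\le t\le T/3$,
$$\|y_0(t)\|^2\le e^{-ajT/6}\,ajC^h\omega^2\le\omega^2. \tag{7}$$

*4) The component $y_1$.* By (7), the function $B^\top(y_1+y_2)$ has $L^2$ norm at most $(1+\sqrt T)\omega$ on $[0,T/3]$. Apply (6) in each marked layer and project onto $U_1$. It follows that the marked layers of $y_1$ have total $L^2$ norm at most $p(1+\sqrt T)\omega$ on this interval.

On $\mathbb R^h\otimes U_{1,i}$, the matrix $A$ acts as $\theta K'\otimes I$, where
$$K'=K_{s(i)}-\frac1{p-1}\sum_{i'\ne i}K_{s(i')}.$$
For large $p$, we have $\|K'-K_{s(i)}\|\le9j/(p-1)\le p^{-1/2}\le C^{-\ell}$, and also $\ell/\theta\le T/3$. Apply Lemma 8 on $[0,\ell/\theta]$ and sum over the mutually orthogonal spaces $U_{1,i}$. We obtain
$$\|y_1(0)\|^2\le\theta C^\ell p^2(1+\sqrt T)^2\omega^2=O(p^{9/2})\,\omega^2. \tag{8}$$

*5) The component $y_2$.* Let $\tau=1/(9jd)$, so that $\tau\|A\|\le1$, and $\tau\le T/3$ for large $p$. For $0\le t\le\tau$, (6) and (7) give
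$$\|y_2(0)\|\le e\|y_2(t)\|\le ep\|B^\top y_2(t)\|\le ep\big(\|B^\top y(t)\|+\omega+e\|y_1(0)\|\big).$$
Square this inequality, average over $[0,\tau]$, and use (8). Since $1/\tau=O(jp^3)$, the result is $\|y_2(0)\|^2=O(p^{13/2})\,\omega^2$.

Altogether, $\|y\|^2\le p^9\omega^2\le k^3\,y^\top Wy$ for large $p$. Thus $W\succeq k^{-3}I$, and $\mathcal E(B)\le Nk^3$. ∎

### C. The Two Thresholds

**Theorem 5:** For fixed $T>0$ and $\beta\ge3$, as $k\to\infty$,
$$L_{\rm dir}(k)=\Theta\big(\sqrt k\big),\qquad L_{\rm und}(k)=\Theta\big((k\log k)^{1/3}\big).$$

*Proof:* Suppose that $\mathcal E(B)\le Nk^\beta$ and that $k$ is large. Corollary 1 forces $L<30T\sqrt k$. If the network is undirected, Theorem 3 shows that either $L=O(k^{1/3})$ or
$$\min\Big\{L,\frac{L^3}{14400\,T^2k}\Big\}\le\log_2(16TLk^\beta)=O(\log k).$$
In both cases $L=O((k\log k)^{1/3})$.

Conversely, we can choose $r$ in Theorem 2 so that the mean degree is at most $k$ and within a constant factor of $k$. By Bertrand's postulate, the same is true of $p$ in Theorem 4. For large $k$, both constructions have cost at most $Nk^3$. ∎

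## VII. Conclusion

In this paper, we determined how much edge density can help key node selection in unweighted networks without self-loops, at a fixed horizon. With cost per node at most $k^\beta$, $\beta\ge3$, the smallest possible fraction of key nodes has order $k^{-1/2}$ for directed networks and $(k\log k)^{-1/3}$ for undirected networks. The lower bounds hold for every such network and every selection algorithm.

The matching examples are specially designed, and we make no claim that random or real-life networks approach them. The undirected examples have $N=k^{\Theta(\sqrt{\log k})}$ nodes. Whether the undirected limit can be attained with $k$ comparable to $N$ remains open.

## Appendix A: Proof of Lemma 6

The Walsh transform of $(-1)^{x_1x_2}$ takes the values $\pm2$. That of $(-1)^{x_1x_2x_3}$ takes the values $6$ and $\pm2$. Transforms multiply over disjoint sets of variables. Hence every value of the transform $\hat g_i$ is an odd multiple of $2^{\lfloor i/2\rfloor}$. The odd factor has modulus $1$ for even $i$, and at most $3$ for odd $i$.

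By the definition of $f$,
$$F(\xi)=4\cdot\mathbf 1\{\xi_1=\xi_2=0\}+\sum_{i=2}^{2r-1}(-1)^{\xi_{i+1}}\hat g_i(\xi_1,\dots,\xi_i).$$
Thus $|F(0)|\le4+4\sum_{u=1}^{r-1}2^u\le4\sqrt m$.

Suppose that $\xi$ and $\xi'$ first differ in coordinate $2j\ge4$, and compare the terms of $F(\xi)$ and $F(\xi')$.

- The initial term and the terms with $i<2j-1$ agree.
- The term with $i=2j-1$ changes sign, so it contributes an odd multiple of $2^j$ to the difference.
- Each term with $i\ge2j$ contributes a difference of two odd multiples of $2^{\lfloor i/2\rfloor}$, which is divisible by $2^{j+1}$.

Therefore $F(\xi)-F(\xi')$ is an odd multiple of $2^j$. ∎

## Appendix B: Proof of Lemma 8

For $1\le r\le\ell$, let $D_r$ select the coordinates congruent to $r$ modulo $\ell$. If $r\ge7$ and $z\equiv r$, solve the expression for $(Ky)_{z-s}$ for $y_z$. All entries of $K$ have modulus at most $9$, so
$$\|D_ry\|\le\|D_{r-s}Ky\|+9\sum_{r'=r-2s}^{r-1}\|D_{r'}y\| .$$
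Induction on $r$ gives $\|D_ry\|\le55^r\max_{0\le i<r}\|DK^iy\|$ for all $y$. Consequently,
$$\|y\|\le\ell\,55^\ell\max_{0\le i<\ell}\|DK^iy\|. \tag{9}$$

Let $\varphi$ be the $\ell$-fold convolution of the indicator of $[0,1]$. It is a probability density supported on $[0,\ell]$. For $i<\ell$, its weak derivative $\varphi^{(i)}$ is the $i$th difference of the $(\ell-i)$-fold convolution, so $|\varphi^{(i)}|\le2^i$.

Put $\Phi=\int_0^\ell\varphi(t)e^{-Kt}dt$, and note that $\Phi\succeq e^{-9\ell}I$. Integration by parts gives
$$K^i\Phi=\int_0^\ell\varphi^{(i)}(t)e^{-Kt}dt,\qquad0\le i<\ell .$$
Write $\omega_K(y)^2=\int_0^\ell\|De^{-Kt}y\|^2dt$. Applying (9) to $\Phi y$ and using the Cauchy–Schwarz inequality, we obtain
$$e^{-9\ell}\|y\|\le\ell^{3/2}\,110^\ell\,\omega_K(y).$$
Hence $\omega_K(y)\ge C_0^{-\ell}\|y\|$ for an absolute constant $C_0$.

If $\|K'-K\|\le C^{-\ell}\le1$, Duhamel's formula gives $\|e^{-K't}-e^{-Kt}\|\le te^{10t}C^{-\ell}$. Therefore
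$$\omega_{K'}(y)\ge\big(C_0^{-\ell}-\ell^{3/2}e^{10\ell}C^{-\ell}\big)\|y\|\ge C^{-\ell/2}\|y\|$$
for all $\ell\ge6$, provided that the absolute constant $C$ is large enough. ∎
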